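# Fault Tolerant PD-like Control without Gain Overestimation for a Class of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article determines how much feedback gain is needed to keep a tracking error inside a prescribed band when the size of a process fault is unknown. The plants are single-input feedback-linearizable systems of any order $n\ge2$, with exactly measured state, known input gain, bounded matched faults, and model mismatch of limited growth. A continuous memoryless law places all frozen closed-loop poles at one real point and adapts only its position. An error that starts inside the band never leaves it. From nominal initial gains, the proportional gain and the pole modulus never exceed the larger of their nominal values and the least values achievable with the perturbation bound known in advance. Moreover, every nondecreasing convex cost of the gain increase is bounded by the same cost of the normalized perturbation excess, up to a constant depending only on $n$. Once the perturbation falls to a fixed fraction of the nominal capacity, the nominal gains are restored within a time independent of the fault size. For second-order plants with damping ratio at least one, a closed-form PD law attains the best possible constant, which is one. For smaller damping ratios, no finite constant is possible.

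## 1 Introduction

Raising the gains of a PD loop is the simplest response to a process fault. It is also costly, since high gains amplify noise and excite neglected dynamics. A fault tolerant loop should therefore raise its gains only as far, and for as long, as the fault requires.

Dallabona, Puig, Blanke and Papageorgiou [1] pursued this aim with a gated adaptive proportional gain, a leakage term, and a linear derivative coupling that approximately preserves damping. Their result concerns the ultimate error, and their tuning starts from an estimate of the gain increase needed for an expected fault. They list higher-order systems as future work. Their design raises a basic question: can a controller that knows nothing about the fault use no more gain than one tuned for it?

Several established methods handle perturbations of unknown size. Dead-zone adaptation assigns the ultimate error through a nondecreasing gain [2–4]. Funnel, prescribed-performance and barrier-function controllers also constrain the transient and allow the gain to decrease [5–8]. For first-order plants, a barrier law already has a gain asymptotic to the perturbation bound divided by the tolerance [9]. For higher-order plants, applying such a law to a fixed sliding variable multiplies all derivative gains by a common factor. One pole then grows in proportion to the perturbation bound $D$, as it does under the coupling in [1].

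These methods cover uncertainties not considered here. To the author's knowledge, however, none attains the least possible peak gain and pole modulus for $n\ge2$, or bounds the time profile of a pole-scaling gain by that of the fault.

For the systems of Section 2 and an error tolerance $\lambda$, this article contributes by:

- constructing one law that, from nominal initial gains and for every $D$ above the nominal capacity, keeps the error in the band with proportional gain at most $D/\lambda$ and pole modulus at most $(D/\lambda)^{1/n}$;
- showing that neither value can be lowered by a causal gain rule, even one that knows $D$;
- proving that the same law bounds all nondecreasing convex costs of the gain increase simultaneously, and restores the nominal gains in fixed time;
- identifying the optimal constant in that bound, and the damping ratios that permit it, for second-order plants.

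The construction draws on earlier ideas. These include bandwidth parameterization [10], gain selection from nested sets [11,12], and the first-order cascades used in nonovershooting control and barrier methods [13–15]. Ratios of speed to distance appear in time-to-contact braking [16] and nonlinear damping [17]. A first-order prototype of the cost bound is the estimate on the pushing term in Skorokhod's reflection problem [18].

## 2 Systems Class and Problem Formulation

Let $n\ge2$ and $m\triangleq n-1$. The plant is

$$x^{(n)}=\xi(\mathbf x)+g(\mathbf x)u+\delta+f,\qquad \mathbf x=[x\ \ \dot x\ \cdots\ x^{(m)}]^\top, \tag{1}$$

where $\delta(t)$ is a disturbance and $f(t)$ is a fault. The model of [1] has $n=2$.

**Assumption 1.**

1. The state is measured exactly. The function $g$ is known, continuous and bounded away from zero. The reference $x_r$ and its first $n$ derivatives are known and bounded.
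2. The signals $\delta$ and $f$ are measurable and bounded, with unknown bounds.
3. The drift $\xi$ and its model $\hat\xi$ are continuous. For all $\kappa,X>0$, there is an unknown constant $D_{\kappa,X}$ such that
$$|\xi(\mathbf x)-\hat\xi(\mathbf x)|\le D_{\kappa,X}+\kappa\sum_{j=1}^m|x^{(j)}|^{n/j}\qquad\text{whenever }|x|\le X .$$

The last condition includes bounded and linearly growing mismatch.

With $e\triangleq x-x_r$ and $u=(x_r^{(n)}-\hat\xi+v)/g$, the error obeys

$$e^{(n)}=v+d,\qquad d\triangleq\delta+f+\xi-\hat\xi . \tag{2}$$

The error state is $\mathbf e=[e\ \cdots\ e^{(m)}]^\top$, and *rest* means $\mathbf e=0$. Solutions are understood in the Carathéodory sense. A PD-like feedback has the form

$$v=-\sum_{j=0}^m k_j(t)\,e^{(j)},\qquad K_p\triangleq k_0 . \tag{3}$$

Its *frozen poles* are the roots of $s^n+\sum_jk_j(t)s^j$.

Fix a tolerance $\lambda>0$ and a nominal gain $K_p=\omega_0^n$, with $\omega_0>0$. At the edge of the band, a gain $K_p$ balances a constant load $\lambda K_p$. The *nominal capacity* is therefore $a_0\triangleq\lambda\omega_0^n$. Write $r_+=\max\{r,0\}$.

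> The problem is to choose the gains, without information about $d$, so that $|e(t)|<\lambda$ at all times and, for some constant $\Gamma$,
> $$\int_{t_0}^{t_1}(\lambda K_p-a)_+\,dt\ \le\ \Gamma\int_{t_0}^{t_1}(|d|-a)_+\,dt \tag{4}$$
> for all $0\le t_0\le t_1$ and all $a\ge\lambda K_p(t_0)$.

Inequality (4) is called the *gain budget*. It requires the gain used above each level to be paid for by perturbation above that same level. This includes the gain used while recovering from a fault.

## 3 Proposed Solution

All frozen poles are placed at $-\Omega$ by taking

$$v=v_\Omega,\qquad v_\omega\triangleq-\sum_{j=0}^m\binom nj\omega^{n-j}e^{(j)} . \tag{5}$$

Thus $K_p=\Omega^n$, and critical damping is preserved exactly. The bandwidth $\Omega$ is a function of the current error state. No residual or adaptive state is used.

### Gating Mechanism

For $|e|<\lambda$, let $y_\pm\triangleq\lambda\mp e$ be the distances to the two edges of the band. Define

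$$F_\pm(w)\triangleq\sum_{j=0}^m\binom mj w^{m-j}y_\pm^{(j)},\qquad N_\pm(w)\triangleq\sum_{j=0}^{m-1}w^{m-j}\,|y_\pm^{(j)}| .$$

With $\partial=d/dt$, one has $F_\pm(w)=(\partial+w)^my_\pm$. Hence $F_\pm(w)\ge0$ is an exponential barrier condition at rate $w$. The gate imposes this condition at all rates $w\ge\omega$, with the margin

$$\Pi_\pm(\omega,w)\triangleq\varepsilon\int_\omega^w\Big(1-\frac sw\Big)^{m}N_\pm(s)\,\frac{ds}{s},\qquad \varepsilon\triangleq\frac1{4n^2\,24^{m}} .$$

The largest violation at level $\omega$, and the resulting bandwidth, are

$$V_\pm^\omega\triangleq\max_{w\ge\omega}\big[\Pi_\pm(\omega,w)-F_\pm(w)\big], \tag{6}$$

$$\Omega\triangleq\min\{\omega\ge\omega_0:\ V_+^\omega\le0,\ V_-^\omega\le0\}. \tag{7}$$

For a fixed $\omega>0$, the coordinates $z_j=z_j^\omega\triangleq(1+\partial/\omega)^je$ satisfy

$$\dot z_j=\omega(z_{j+1}-z_j)\quad(0\le j\le m),\qquad z_n=\omega^{-n}(d+v-v_\omega). \tag{8}$$

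Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $n$ unless stated otherwise.

**Lemma 1.** *The following hold on $\{|e|<\lambda\}$.*

*(a) The functions $V_\pm^\omega$ are locally Lipschitz in $(\mathbf e,\omega)$ and decrease strictly to $-\infty$ as $\omega$ increases. Consequently, $\Omega$ is well defined and continuous.*

*(b) If $V_+^\omega,V_-^\omega\le\lambda\omega^m$, then $|e^{(j)}|\le C\lambda\omega^j$ for $j\le m$.*

*(c) If $\omega\ge\omega_0$ and $|z_j^\omega|\le\lambda$ for all $j\le m$, then $\Omega\le\omega$. If also $|z_m^\omega|=\lambda$, then $\Omega=\omega$.*

The proof is given in Appendix A.

## 4 Main Result

**Theorem 1.** *Consider (1) under Assumption 1, with the controller (5)–(7). Every maximal solution with $|e(0)|<\lambda$ has the following properties.*

*(i) It exists for all $t\ge0$ and satisfies $|e(t)|<\lambda$. The state, gains and input are bounded, and $|v|\le C\lambda K_p$.*

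*(ii) The gain budget (4) holds with a constant $\Gamma=\Gamma_n$ depending only on $n$.*

*(iii) Suppose $|d(t)|\le\nu a_0$ for $t\ge t_0$, where $0\le\nu<1$. Then $\Omega$ is nonincreasing after $t_0$ and equals $\omega_0$ for all $t\ge t_0+T_{n,\nu}/\omega_0$. The number $T_{n,\nu}$ depends only on $n$ and $\nu$.*

**Corollary 1.** *Suppose in addition that $K_p(0)=\omega_0^n$, as is the case at rest. Then*

$$K_p(t)\le\max\Big\{\omega_0^n,\ \frac{\|d\|_{L^\infty[0,t]}}{\lambda}\Big\}. \tag{9}$$

*For every convex $\Phi:[0,\infty)\to[0,\infty)$ vanishing on $[0,a_0]$, and every $T>0$,*

$$\int_0^T\Phi(\lambda K_p)\,dt\le\Gamma_n\int_0^T\Phi(|d|)\,dt . \tag{10}$$

*Proof.* For (9), take $a=\max\{a_0,\|d\|_{L^\infty[0,t]}\}$ in (4) and use continuity of $K_p$. For (10), write $\Phi(r)=\int_{[a_0,\infty)}(r-a)_+\,\mu(da)$ with $\mu\ge0$, and integrate (4) against $\mu$. ∎

The peak bound (9) does not contain $\Gamma_n$. For every $1\le p<\infty$, inequality (10) gives

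$$\lambda\|K_p-\omega_0^n\|_{L^p}\le\Gamma_n^{1/p}\,\|(|d|-a_0)_+\|_{L^p}.$$

To prove Theorem 1, divide $e$, $v$ and $d$ by $\lambda$, so that $\lambda=1$. The main difficulty for $n\ge3$ is that braking at one edge can send the error toward the other. The following storage function accounts for this transfer:

$$W^\omega\triangleq(2+e)V_+^\omega+(2-e)V_-^\omega,\qquad U^\omega\triangleq\max\{V_+^\omega,V_-^\omega,W^\omega\},\qquad q(\omega)\triangleq\frac{U^\omega}{\omega^m}.$$

The function $U^\omega$ is strictly decreasing in $\omega$. For $\omega\ge\omega_0$, it is positive exactly when $\Omega>\omega$.

**Lemma 2.** *There are $\alpha\in(0,1)$ and $L\ge1$, depending only on $n$, such that the following hold for every $\omega\ge\omega_0$.*

*(a) Along every solution, at almost every time with $0<q(\omega)<\alpha$,*
$$\dot U^\omega\le2(|d|-\omega^n)_+-\tfrac12(\Omega^n-\omega^n).$$

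*(b) If $0<q(\omega)\le\alpha$, then $q((1+h)\omega)\ge q(\omega)-Lh$ for $0\le h\le1$.*

The proof is given in Appendix B. Part (a) places no restriction on $\Omega/\omega$.

*Proof of Theorem 1.* **(i)** Choose $\omega>\omega_0$ so large that $|z_j^\omega(0)|<1$ for $j\le m$, and that $|d|\le\omega^n/2$ on the box $\max_{j\le m}|z_j^\omega|\le1$. The first requirement can be met because $z_j^\omega\to e$ as $\omega\to\infty$. The second follows from Assumption 1 with small $\kappa$, since $|e^{(j)}|\le(2\omega)^j$ on the box.

While the state is in the open box, Lemma 1(c) gives $\Omega\le\omega$, so $\dot{\mathbf e}$ is bounded. Suppose the state first reaches the boundary at a finite time $T$. By (8),

$$1-|z_j(T)|\ge \exp(-\omega T)\,(1-|z_j(0)|)>0\qquad(j<m).$$

Thus $|e(T)|<1$ and $|z_m(T)|=1$. Lemma 1 gives $\Omega(t)\to\omega$ as $t\to T$. Hence $|z_n|\le3/4$ just before $T$, and (8) prevents $|z_m|$ from reaching one.

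This contradiction proves global existence, the band constraint and boundedness. Lemma 1(b) at level $\Omega$ gives the bound on $v$.

**(ii)** Put $\omega=a^{1/n}\ge\Omega(t_0)$. Fix $w\ge\omega$ and $\alpha'\in\{0,\alpha/2\}$, and clip $U^w$ to the interval $[\alpha'w^m,\alpha w^m]$. The clipped function is absolutely continuous and takes its least possible value at $t_0$. Integrating its derivative and using Lemma 2(a) gives

$$\int_{t_0}^{t_1}\mathbf 1_{\{\alpha'<q(w)<\alpha\}}(\Omega^n-w^n)\,dt\le4\int_{t_0}^{t_1}\mathbf 1_{\{\alpha'<q(w)<\alpha\}}(|d|-a)_+\,dt . \tag{11}$$

The choice $\alpha'=0$, $w=\omega$ controls all times with $0<q(\omega)<\alpha$.

It remains to control the times with $q(\omega)\ge\alpha$. Set

$$I_t=\{w\ge\omega:\ \alpha/2<q(w)<\alpha\},\qquad\beta=\alpha/(2L).$$

These sets have three properties.

- If $w<w'$ belong to $I_t$, then $\alpha w'^m/2<U^{w'}<U^w<\alpha w^m$. Hence $\int_{I_t}dw/w\le\ln2$.
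- If $w\in I_t$, Lemma 2(b) gives $q((1+\beta)w)>0$. Hence $\Omega>(1+\beta)w$.
- If $q(\omega)\ge\alpha$, there is $w_1\ge\omega$ with $q(w_1)=\alpha$. Monotonicity and Lemma 2(b) give $(w_1,(1+\beta)w_1)\subset I_t$.

Take $\alpha'=\alpha/2$ in (11) and integrate over $w\ge\omega$ against $dw/w$. Both integrands are nonnegative, so Tonelli's theorem yields

$$\big(1-(1+\beta)^{-n}\big)\ln(1+\beta)\int_{t_0}^{t_1}\mathbf 1_{\{q(\omega)\ge\alpha\}}\Omega^n\,dt\le4\ln2\int_{t_0}^{t_1}(|d|-a)_+\,dt .$$

Times with $q(\omega)\le0$ contribute nothing to the left side of (4). Combining the two estimates proves (ii).

**(iii)** Apply (4) from any time $t\ge t_0$, with $a=\Omega(t)^n$. Its right side vanishes, so $\Omega$ is nonincreasing.

Let $0<h\le1$ and $\omega\ge\omega_0$. While $\omega<\Omega\le(1+h)\omega$, Lemma 1(b) gives

$$|z_j^\omega|\le C\quad(j\le m),\qquad |z_n^\omega|\le\nu+Ch.$$

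Choose $h$ so that $\nu+Ch\le(1+\nu)/2$. Each stage of (8) has a nonnegative impulse response of integral one. The forced response of every $z_j$ is therefore at most $(1+\nu)/2$ in modulus. The free response falls below $(1-\nu)/2$ within a time $T'/\omega$, where $T'$ depends only on $n$ and $\nu$. By Lemma 1(c), the inequality $\Omega>\omega$ cannot persist that long.

Summing over the levels $\omega=(1+h)^k\omega_0$, $k\ge0$, proves (iii) with $T_{n,\nu}=T'(1+1/h)$. ∎

### 4.1 Second-Order Systems

For $n=2$, a simpler gate gives the budget with constant one.

**Theorem 2.** *Let $n=2$, let Assumption 1 hold, and take $K_p=\Omega^2$, $K_d=k_1=2\zeta\Omega$, with a fixed damping ratio $\zeta>0$.*

*(a) If $\zeta\ge1$, set $b=\zeta+\sqrt{\zeta^2-1}$ and*

$$\Omega=\max\Big\{\omega_0,\ \frac{\dot e}{b(\lambda-e)},\ \frac{-\dot e}{b(\lambda+e)}\Big\}. \tag{12}$$

*The conclusions of Theorem 1 and Corollary 1 then hold with $\Gamma=1$ and $T_{2,\nu}=2b/(1-\nu)$. The constant in the bound on $v$ depends on $\zeta$.*

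*(b) If $\zeta<1$, no law with $\Omega\ge\omega_0$ keeps the error in the band and satisfies (4) with a finite $\Gamma$, for every bounded $d$ from rest.*

*Proof.* (a) On an interval where $\Omega>\omega_0$, the sign $\varsigma$ of $\dot e$ is constant. The distance $y=\lambda-\varsigma e$ satisfies $\dot y=-b\Omega y$. Differentiating this identity and using $2\zeta b=b^2+1$ gives

$$b\,y\,\dot\Omega=\varsigma d-\lambda\Omega^2 . \tag{13}$$

Since $|\dot e|\le2b\lambda\Omega$, one has $|v|\le(1+4\zeta b)\lambda K_p$. Assumption 1 also gives $|d|<\lambda\Omega^2$ for all large $\Omega$, so (13) keeps $\Omega$ bounded. The inequalities $\dot y_\pm\ge-b\Omega y_\pm$ then exclude reaching either edge in finite time. This proves (i).

Let $a=\lambda\omega^2\ge\lambda K_p(t_0)$. On each component of $\{t\in[t_0,t_1]:\Omega>\omega\}$, equation (13) and $\dot y<0$ give

$$\frac d{dt}\big[b\,y\,(\Omega-\omega)\big]\le(|d|-a)-(\lambda K_p-a).$$

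The bracket starts at zero and ends nonnegative. Integrating and summing over the components proves (4) with $\Gamma=1$.

Finally, if $|d|\le\nu a_0$ and $\Omega>\omega_0$, then (13) and $y<2\lambda$ give $\frac d{dt}\Omega^{-1}\ge(1-\nu)/(2b)$. This proves (iii).

(b) Apply $d\equiv a_0$ from rest, with the nominal initial gain. The budget forces $\Omega=\omega_0$ almost everywhere. The error is then an underdamped step response with final value $\lambda$, so it leaves the band. ∎

In part (b), as throughout, a law is understood to use its nominal gain when started at rest. Equation (13) shows that the memoryless rule (12) behaves like an adaptation law with leakage, driven by the unmeasured perturbation itself.

**Remark 1.** For bounded $d$ and initial rest, $\Gamma=1$ is attainable in every order if only two poles move. Use the frozen polynomial $(s+\omega_0)^{n-2}(s+\Omega)^2$, and apply (12) with $b=1$ to $\tilde e=(1+\partial/\omega_0)^{n-2}e$. Then

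$$\ddot{\tilde e}+2\Omega\dot{\tilde e}+\Omega^2\tilde e=d/\omega_0^{n-2},\qquad K_p=\omega_0^{n-2}\Omega^2.$$

Theorem 2 gives the budget and $|\tilde e|<\lambda$, and (8) gives $|e|<\lambda$. The bound on the pole modulus is then of order $D^{1/2}$ instead of $D^{1/n}$.

### 4.2 Optimality

A *gain rule* assigns locally bounded, right-continuous gains (3) to each state trajectory in the band. The gains at time $t$ may depend on the entire trajectory up to $t$. A rule is *safe* for a signal $d$ if (2) has a solution from rest, and every such solution continues to $[0,\infty)$ inside the band.

**Theorem 3.**

*(a) Suppose a rule is safe for all signals $|d|\le D$, and $|k_j|\le\bar k_j<\infty$ along the resulting solutions. Then $\bar k_0\ge D/\lambda$. Any uniform bound on the modulus of the frozen poles is therefore at least $(D/\lambda)^{1/n}$. The rule may depend on $D$.*

*(b) Suppose a rule is safe for every bounded $d$, starts at the nominal gain, and satisfies $k_0\ge\omega_0^n$ and $|k_j|\le Bk_0$ for some $B$. Suppose also that its gains equal fixed stabilizing values whenever $k_0=\omega_0^n$. If it satisfies (4), then $\Gamma\ge1$.*

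*Proof.* (a) Suppose $\lambda\bar k_0<D$. Present the rule with the trajectory $e(t)=\lambda(ht)^{n+1}$ on $[0,1/h)$. From the gains it returns, define

$$d=e^{(n)}+\sum_{j=0}^m k_je^{(j)} .$$

If $|d|\le D$ on $[0,T)$ with $T<1/h$, then the trajectory up to $T$ is an admissible solution. Its gains obey the stated bounds, so

$$|d(T)|\le\lambda\bar k_0+O(h)<D$$

for small $h$, uniformly in $T$. Right-continuity extends the bound on $d$ beyond $T$. Thus $|d|\le D$ throughout $[0,1/h)$, while $e\to\lambda$. This contradicts safety.

A bound $r$ on the pole modulus bounds every gain and gives $|k_0|\le r^n$, which proves the second assertion.

(b) Take $\lambda=1$ and apply $d=a_0$ on $[0,T]$. The budget keeps the gains nominal almost everywhere. Hence $y=1-e$ and its first $m$ derivatives at $T$ are $o(1)$ as $T\to\infty$.

Next apply $d=a_0+1$, and measure time from $T$. Then

$$y^{(n)}=(k_0-a_0)-1-\sum_{j=0}^m k_jy^{(j)},\qquad\int_0^t(k_0-a_0)\,ds\le\Gamma t .$$

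For $t\le1$, Grönwall's inequality gives $\max_{j\le m}|y^{(j)}(t)|\le O(t)+o(1)$. Substitution gives $y^{(m)}(t)\le(\Gamma-1)t+O(t^2)+o(1)$. Integrating $m$ times yields

$$y(t)\le(\Gamma-1)\frac{t^n}{n!}+O(t^{n+1})+o(1).$$

If $\Gamma<1$, this is negative for a small fixed $t$ and large $T$, contradicting safety. ∎

For every $D\ge a_0$, the single controller (5)–(7) therefore attains both lower bounds in Theorem 3(a). Theorem 2 and Remark 1 attain the lower bound in Theorem 3(b).

## 5 Parameter Influence and Tuning Guidelines

### 5.1 Selection of $\omega_0$

If $D_{\rm nom}$ bounds the perturbation in healthy operation, choose $\lambda\omega_0^n>D_{\rm nom}$. By (9), healthy operation from nominal gains never triggers adaptation. The ratio $\nu=D_{\rm nom}/a_0$ determines the recovery bound. No expected fault size is needed.

An initial error outside the band can be handled by adding to $x_r$ a smooth transient that matches $\mathbf e(0)$ and vanishes after a chosen time. The original error then lies in the band from that time onward.

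### 5.2 Activation Threshold and Delay

The exact laws allow $e$ to approach the edge asymptotically, so they leave no uniform margin for implementation errors. A threshold $0<e_{\rm th}<\lambda$ provides a margin against delay and sampling. Define

$$\Lambda(\omega)=1+\ln\frac{\omega}{\omega_0},\qquad \ell(\omega)=\lambda-\frac{\lambda-e_{\rm th}}{\Lambda(\omega)},$$

$$\tilde\Omega=\min\Big\{\omega\ge\omega_0:\max_{j\le m}|z_j^\omega|\le\ell(\omega)\Big\}.$$

**Proposition 1.** *Let (2) be at rest for $t\le0$. Evaluate $v=v_{\tilde\Omega}$ at $\mathbf e(t-\tau(t))$, where $\tau$ is measurable, $0\le\tau(t)\le\bar\tau$, and $\bar\tau>0$. There is $C_*$, depending only on $n$ and $e_{\rm th}/\lambda$, with the following property. If some $\omega\ge\omega_0$ satisfies*

$$\sup|d|<\omega^n\big[\ell(\omega)-C_*\lambda\,\omega\bar\tau\,\Lambda(\omega)^2\big],$$

*then every solution has $|e|<\ell(\omega)$ and $\tilde\Omega\le\omega$.*

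The proof is given in Appendix C. For large $D$, this variant tolerates delays of order $D^{-1/n}/\ln^2D$. The budget (4) is not claimed for it.

The exponent cannot be improved. Under a constant delay $\bar\tau$, the perturbations $d\equiv\pm D$ produce the same input on $[0,\bar\tau]$. The resulting errors differ by $2D\bar\tau^n/n!$ at time $\bar\tau$. Every controller therefore needs $\bar\tau<(n!\lambda/D)^{1/n}$.

## 6 Case Study: Positioning System

The motor in [1] has inertia $J=8.31\times10^{-4}$, Coulomb friction $F_c=0.0223$, tolerance $\lambda=0.1$ and nominal gain $K_p=450$. The fault increases Coulomb friction by up to 150%. Assume that viscous friction and reference acceleration are compensated. Then $|d|\le26.9$ in healthy operation and $|d|\le67.1$ during the fault, while $a_0=45$.

The derivative gain $35$ used in [1] corresponds to $\zeta\approx0.82$, for which Theorem 2(b) excludes a gain budget. Take instead $\zeta=1$, giving a nominal derivative gain of about $42.4$, and use (12). The following guarantees hold from rest. They are consequences of Theorem 2, not simulation results.

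| Quantity | Guarantee |
|---|---|
| Tracking error, including fault onset | below $0.1$ in modulus |
| Proportional gain before the fault | exactly $450$ |
| Peak proportional gain | at most $671$ |
| Peak derivative gain | below $51.9$ |
| Return to nominal gains after the fault clears | within $0.24$ s |
| $\int(K_p-450)\,dt$, for faults of total duration $T_f$ | at most $221\,T_f$ |

The last bound is independent of how often the fault appears and disappears. The fault size is used only to evaluate the guarantees, not to design the controller.

## 7 Conclusions

For the class considered, not knowing the size of a fault costs nothing in peak proportional gain or peak pole modulus. One memoryless law achieves both minima for every perturbation bound above the nominal capacity. It also bounds all nondecreasing convex costs of the gain increase and restores the nominal tuning in fixed time.

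The optimal budget constant is one. For $n\ge3$, it is attained here with two moving poles. The law that minimizes the pole modulus is proved only to have a finite constant $\Gamma_n$, and the estimate obtained is large. Whether both optima can be attained together for $n\ge3$ remains open. Measurement noise and actuator saturation are not covered.

## Appendix A: Properties of the Gate

Take $\lambda=1$ and omit the signs when possible. Define

$$M(w)\triangleq N(w)+|y^{(m)}|,\qquad\theta\triangleq(1-\omega/w)^n.$$

The functions $M(w)$ and $N(w)/w$ are nondecreasing, while $N(w)/w^m$ is nonincreasing. Also,

$$F_+(w)+F_-(w)=2w^m,\qquad F(0)=y^{(m)},\qquad|F(s)-F(0)|\le2^mN(w)\quad(0\le s\le w). \tag{A1}$$

Since $|\partial_tN(s)|\le sM(s)$ almost everywhere, the definition of $\Pi$ gives

$$0\le\Pi(\omega,w)\le\frac\varepsilon n\,\theta N(w),\qquad|\partial_t\Pi(\omega,w)|\le\frac\varepsilon n\,\theta\,wM(w). \tag{A2}$$

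The following polynomial inequality is also needed:

$$\int_p^w|F(s)|\,ds\ge2^{n+1}\varepsilon\Big(1-\frac pw\Big)^n wM(w),\qquad0\le p<w. \tag{A3}$$

To prove it, put $h=1-p/w$ and $Q(r)=F(w-hwr)$. The shifted Legendre polynomial of degree $k$ has modulus at most one on $[0,1]$, squared $L^2$ norm $1/(2k+1)$, and absolute coefficient sum at most $6^k$. Expanding $Q$ in these polynomials bounds its absolute coefficient sum by $n^26^m\int_0^1|Q|$.

Substituting $r=(1-s)/h$ multiplies that sum by at most $(2/h)^m$. The resulting polynomial is $F(ws)$, whose absolute coefficient sum is at least $M(w)$. Thus

$$M(w)\le n^212^m h^{-n}w^{-1}\int_p^w|F|,$$

which is (A3).

*Proof of Lemma 1.* (a) The bracket in (6) is at most $\varepsilon N(w)-F(w)$, whose leading term is $-(1-\varepsilon)yw^m$. Since $y>0$, this tends to $-\infty$ locally uniformly in the state. The maximum is therefore attained, is locally Lipschitz, and tends to $-\infty$ with $\omega$.

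Lowering $\omega$ enlarges the admissible range of $w$ and strictly increases $\Pi(\omega,w)$. Hence $V^\omega$ is strictly decreasing. Joint continuity and strict monotonicity give continuity of $\Omega$.

(b) By (6), $F_\pm\ge-\omega^m$ on $[\omega,\infty)$. By (A1), $|F_\pm|\le C\omega^m$ on $[\omega,2\omega]$. Inequality (A3) now gives $M_\pm(2\omega)\le C\omega^m$.

(c) The expansion

$$F_\pm(\omega+r)=\sum_{j=0}^m\binom mj r^{m-j}\omega^j(1\mp z_j^\omega)$$

shows that $F_\pm$ is nonnegative and nondecreasing on $[\omega,\infty)$. Hence $wF(w)\ge\int_\omega^wF$. By (A2) and (A3), $F(w)\ge\Pi(\omega,w)$, so $V_\pm^\omega\le0$.

If $z_m^\omega=\pm1$, then $F_\pm(\omega)=0$ and $V_\pm^\omega=0$. Strict monotonicity gives $\Omega=\omega$. ∎

## Appendix B: Derivation of the Dissipation Inequality

This appendix proves Lemma 2. Rescaling time by $\omega$ divides $F,N,\Pi,V,U$ by $\omega^m$, divides $d$ by $\omega^n$, and divides all rates by $\omega$. It therefore suffices to treat $\omega=1\ge\omega_0$. Superscripts equal to one are omitted.

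In both parts, $V_\pm\le U\le\alpha<1$. Lemma 1(b) thus bounds the error state by a constant depending only on $n$.

**Part (b).** For either sign, let $w$ maximize (6) at level one. If $w\ge1+h$, using the same $w$ at level $1+h$ gives $V^{1+h}\ge V-\varepsilon hN(2)$. If $w<1+h$, then

$$V^{1+h}\ge-F(1+h)\ge-F(w)-Ch\ge V-Ch .$$

Hence $U^{1+h}\ge U-Ch$. Dividing by $(1+h)^m$ and using $0<U<1$ proves (b).

**Part (a).** Let $G(w)=\sum_{j=0}^n\binom njw^{n-j}y^{(j)}$. Then $G'=nF$ and $\partial_tF(w)=G(w)-wF(w)$. The closed loop gives $G_\pm(\Omega)=\Omega^n\mp d$. Consequently,

$$\partial_tF_\pm(w)=\Omega^n\mp d-wF_\pm(w)+n\int_\Omega^wF_\pm(s)\,ds . \tag{B1}$$

Work at a time when (2) holds and $\mathbf e$, every $|e^{(j)}|$ with $j<m$, $V_\pm$ and $U$ are differentiable. Almost every time has this property. At such a time, each maximum has the same derivative as any expression attaining it.

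Let $w=w_\pm$ maximize (6), so that $F(w)=\Pi(1,w)-V$. From (A2), (B1) and $n\ge2$,

$$\dot V_\pm\le\pm d-\Omega^n+R_\pm,\qquad R\triangleq\varepsilon\theta\,wM(w)-wV-n\int_\Omega^wF . \tag{B2}$$

Put $\rho=\Omega-1>0$. Call the maximizer *far* if $w\ge1+2\rho$, and *near* otherwise.

For a far maximizer, $1-\Omega/w\ge(1-1/w)/2$. Since $F\ge0$ on $[\Omega,\infty)$, inequality (A3) gives $\int_\Omega^wF\ge2\varepsilon\theta wM(w)$. Since $F\ge-V$ on $[1,\infty)$, the same integral is also at least $-V(w-\Omega)$. Using each estimate once gives

$$R\le-\varepsilon\theta\,wM(w)-\Omega V\qquad\text{for a far maximizer.} \tag{B3}$$

If $U=V_\pm$, it suffices by (B2) to show

$$R_\pm\le\tfrac12(\Omega^n-1). \tag{B4}$$

If $U=W$, then $W>0$ and $V_\pm<\alpha$ imply $|V_\pm|\le3\alpha$, because both weights in $W$ lie in $[1,3]$. In this case,

$$\dot U\le2ed-4\Omega^n+(2+e)R_++(2-e)R_-+C\alpha . \tag{B5}$$

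A constant $\eta\in(0,1/2]$ is chosen first, and then $\alpha\le\eta$.

*Case 1: $\rho\le\eta$.* A near maximizer satisfies

$$w\le2,\qquad\theta\le4\rho^2,\qquad|w-\Omega|\le\rho,\qquad|F(w)|\le C\rho^2+|V|.$$

Moreover, $|F'|\le C$ on $[0,2]$. Together with (B3), these facts give, for either kind of maximizer,

$$R\le C\rho(\rho+|V|)+2(-V)_+ .$$

If $U=V_\pm$, then $R_\pm\le C\eta\rho$. Since $\rho\le\Omega^n-1$, this proves (B4) for small $\eta$.

If $U=W$, then for small $\eta$, inequality (B5) gives

$$\dot U\le2|d|-4\Omega^n+C\eta\le2(|d|-1)-4(\Omega^n-1),$$

which implies the assertion. Fix such an $\eta$, depending only on $n$.

*Case 2: $\rho>\eta$.* Since $\Omega>\omega_0$, one of $V_\pm^\Omega$ is zero. By the symmetry $(e,d)\mapsto(-e,-d)$, assume $V_+^\Omega=0$, with maximizer $\bar w\ge\Omega$. Using $\bar w$ in (6) at level one gives

$$\alpha>V_+\ge\varepsilon\int_1^\Omega\Big(1-\frac s{\bar w}\Big)^mN_+(s)\frac{ds}s\ge\varepsilon N_+(\Omega)\int_{1/(1+\eta)}^1(1-r)^mr^{m-1}\,dr .$$

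Therefore

$$V_+>0,\qquad N_+(2\Omega)\le C\alpha,\qquad1-e\le C\alpha . \tag{B6}$$

The case $U=V_-$ is impossible, since $V_+,V_->0$ would imply $W>V_-$.

Suppose $U=V_+$. A far maximizer gives $R_+\le0$ by (B3). A near maximizer has $w\le2\Omega$ and $|F_+(w)|\le C\alpha$. By (A1) and (B6), $M_+(2\Omega)\le C\alpha$, so $R_+\le C\alpha\Omega$. Since $\Omega^n-1\ge\eta\Omega/(1+\eta)$, inequality (B4) holds for small $\alpha$.

Suppose finally that $U=W$. For $w\ge1$, (B6) gives $N_+(w)\le C\alpha w^m$, and also $N_-(w)\le2w^m+N_+(w)$. For small $\alpha$, (A1) and (A2) therefore imply

$$\Pi_-(1,w)-F_-(w)\le F_+(0)-w^m .$$

At $w=w_-\ge1$, the left side is $V_-\ge-3\alpha$. Since $|F_+(0)|\le C$, it follows for small $\alpha$ that

$$F_+(0)\ge\tfrac12,\qquad w_-\le C .$$

By (A1) and (B6), $|F_+|\le C$ between $w_-$ and $\Omega$. Substituting $F_-(s)=2s^m-F_+(s)$ into (B2) gives

$$R_-\le2\Omega^n+C\Omega .$$

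At the other maximizer, $V_+>0$ gives

$$\tfrac12-2^mN_+(w_+)\le F_+(w_+)\le\varepsilon N_+(w_+),$$

so $N_+(w_+)\ge c$. On the other hand, (B6) gives $N_+(w_+)\le C\alpha\max\{1,w_+/\Omega\}^m$. For small $\alpha$, this forces $w_+\ge c\,\alpha^{-1/m}\Omega\ge2\Omega$. The maximizer is therefore far, with $\theta\ge2^{-n}$, and (B3) yields

$$R_+\le-c\,\alpha^{-1/m}\Omega .$$

Inserting both estimates into (B5) gives

$$\dot U\le2e(d-\Omega^n)+\big(C-c\,\alpha^{-1/m}\big)\Omega .$$

For small $\alpha$, the last term is nonpositive, and (B6) gives $1/2\le e<1$. Hence $\dot U\le2(|d|-1)_+-(\Omega^n-1)$, completing the proof. ∎

## Appendix C: Delayed Measurements

*Proof of Proposition 1.* For $\omega'\ge\omega$,

$$1+\frac{\partial}{\omega'}=\Big(1-\frac{\omega}{\omega'}\Big)+\frac{\omega}{\omega'}\Big(1+\frac{\partial}{\omega}\Big).$$

Each $z_j^{\omega'}$ is thus a convex combination of $z_0^\omega,\dots,z_j^\omega$. Consequently, $Z(\omega)=\max_{j\le m}|z_j^\omega|$ is nonincreasing in $\omega$.

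Fix $\omega$ as in the statement, and suppose $Z(\omega)$ first reaches $\ell(\omega)$ at time $T$. As in Theorem 1(i), only $|z_m|$ can reach this value. Before $T$, one has $\tilde\Omega\le\omega$ and $|\dot z_j|\le C\lambda\omega$.

For $T-\bar\tau<t<T$, the delayed state therefore satisfies

$$\ell(\tilde\Omega)\ge Z(\tilde\Omega)\ge Z(\omega)\ge\ell(\omega)-C\lambda\omega\bar\tau .$$

The function $\ell$ is concave, with $\ell'(\omega)=(\lambda-e_{\rm th})/(\omega\Lambda(\omega)^2)$. Allowing constants to depend on $e_{\rm th}/\lambda$, it follows that

$$0\le1-\tilde\Omega/\omega\le C\omega\bar\tau\Lambda(\omega)^2 .$$

The delayed and current states differ by at most $C\lambda\omega\bar\tau$ in each coordinate $z_j$. Hence, for a suitable $C_*$,

$$|v(t)-v_\omega(\mathbf e(t))|\le C_*\lambda\omega^n\,\omega\bar\tau\Lambda(\omega)^2 .$$

By the hypothesis and (8), $|z_n|$ is bounded strictly below $\ell(\omega)$ just before $T$. Thus $|z_m|$ cannot reach $\ell(\omega)$, a contradiction. ∎

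## References

1. Dallabona A, Puig V, Blanke M, Papageorgiou D. Adaptive PD-like fault tolerant controller for a class of nonlinear systems. arXiv:2611.09702; 2026.
2. Ilchmann A, Ryan EP. Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise. *Automatica.* 1994;30:337–346.
3. Bullinger E, Allgöwer F. Adaptive λ-tracking for nonlinear higher relative degree systems. *Automatica.* 2005;41:1191–1200.
4. Karafyllis I, Krstic M. Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties. arXiv:2311.07938; 2023.
5. Berger T, Ilchmann A, Ryan EP. Funnel control – a survey. arXiv:2310.03449; 2023.
6. Bechlioulis CP, Rovithakis GA. A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. *Automatica.* 2014;50:1217–1226.
7. Obeid H, Fridman L, Laghrouche S, Harmouche M. Barrier function-based adaptive sliding mode control. *Automatica.* 2018;93:540–544.
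8. Laghrouche S, Harmouche M, Chitour Y, Obeid H, Fridman L. Barrier function-based adaptive higher order sliding mode controllers. *Automatica.* 2021;123:109355.
9. Ovalle L, Gonzalez A, Fridman L, Haimovich H. Discrete implementations of sliding-mode controllers with barrier-function adaptations require a revised framework. arXiv:2502.15201; 2025.
10. Gao Z. Scaling and bandwidth-parameterization based controller tuning. *Proc American Control Conference.* 2003.
11. Adamy J, Flemming A. Soft variable-structure controls: a survey. *Automatica.* 2004;40:1821–1844.
12. Polyakov A, Krstic M. Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback. *IEEE Trans Autom Control.* 2023;68.
13. Krstic M, Bement M. Nonovershooting control of strict-feedback nonlinear systems. *IEEE Trans Autom Control.* 2006;51:1938–1943.
14. İşleyen A, van de Wouw N, Arslan Ö. From low to high order motion planners: safe robot navigation using motion prediction and reference governor. arXiv:2202.12816; 2022.
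15. Xiao W, Belta C, Cassandras CG. Adaptive control barrier functions. *IEEE Trans Autom Control.* 2022;67:2267–2281.
16. Lee DN. A theory of visual control of braking based on information about time-to-collision. *Perception.* 1976;5:437–459.
17. Ruderman M. Optimal nonlinear damping control of second-order systems. arXiv:2003.05670; 2020.
18. Skorokhod AV. Stochastic equations for diffusion processes in a bounded region. *Theory Probab Appl.* 1961;6:264–274.
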